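# The Price of Adaptation for Combined Hypothesis Testing on Planar and Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider detecting a smooth effect in standard Gaussian noise on a connected graph with $n$ nodes. The price of adaptation is the factor by which the squared detection boundary must grow, at some level of smoothness, when that level is unknown. Wang and Yuan showed that it is bounded for stars and dense random graphs, and is a power of $\log\log n$ for cycles. We show that every connected planar graph of bounded degree has a price of order at least $(\log\log\log n)^{1/2}$, and we construct trees that attain this order. The price can stay bounded on planar graphs only if the maximum degree grows as a power of $n$. More generally, for every minor-closed class containing all paths and every fixed degree bound of at least three, we determine the orders of the smallest and largest price. Exactly four cases occur.

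## 1 Introduction

In gene set enrichment analysis, the scores of the genes on a pathway are pooled into one test. The wiring of the pathway can be used to gain power against effects that vary slowly along it. See, e.g., Jacob, Neuvial and Dudoit (2012) and Wang and Yuan (2016). In the formulation of the latter, a pathway is a graph $G=(V,E)$ with $n$ nodes and Laplacian $L$. One observes $X\sim N(\mu,I_n)$ and tests $H_0:\mu=0$ against effects in
$$
\Theta_G(\eta^2)=\Big\{\mu:\ \mu^\top L\mu=\sum_{\{u,v\}\in E}(\mu_u-\mu_v)^2\le\eta^2\Big\}.
$$

Since $\eta$ is seldom known, Wang and Yuan proposed a test that does not use it. Their general performance bound contains a factor $\log\log n$. They showed that this factor can be dropped for the star and for dense Erdős–Rényi graphs. It is needed for the cycle, where it inflates the detection boundary by $(\log\log n)^{2/5}$ over the intermediate range of $\eta$.

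Both examples in which adaptation is free have nodes of degree proportional to $n$. A branching cascade or a surface mesh has no such nodes, and its spectrum need not resemble that of a cycle either. The purpose of this article is to find out how far the iterated logarithm can be reduced on such graphs, by any test.

We show that it can never be removed on connected planar graphs of bounded degree, but that it can be reduced to a triple logarithm. Among connected planar graphs with degrees at most $\Delta$, the smallest price of adaptation is of order
$$
\Big\{\log\log\Big(e^e+\frac{\log n}{\log\Delta}\Big)\Big\}^{1/2},
$$
uniformly over $3\le\Delta\le n$, and this order is attained by a tree.

For fixed $\Delta\ge3$, this is one case of a classification of all minor-closed classes that contain every path. The smallest price in such a class is of order $1$, $(\log\log\log n)^{1/2}$ or $(\log\log n)^{2/5}$. The largest is of order $(\log\log n)^{2/5}$ or $(\log\log n)^{1/2}$. Which orders occur depends only on whether the class contains all graphs, all trees, or all combs. In particular, the cycle has the lowest order of price among connected graphs of bounded degree and bounded pathwidth, and it is not the worst case even among these.

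The iterated logarithm in adaptive testing goes back to Spokoiny (1996); see also Ingster and Suslina (2003). Baraud (2002) found the detection boundary for an arbitrary known ellipsoid. For spectral tests on graphs, see Sharpnack, Rinaldo and Singh (2013) and Green, Balakrishnan and Tibshirani (2021). Lower bounds on graphs commonly assume that the eigenvalues follow a power law, as in Kirichenko and van Zanten (2017) for estimation. Closest in spirit to our question, Kotekal and Gao (2023) showed that the cost of adapting to *sparsity* in additive models depends on the spectrum of the kernel, and a triple logarithm appears there too. Our statistical tools are the standard ones from this literature. The new part is to determine how irregular a spectrum each class of graphs permits. We know of no earlier result showing that adaptation has an unbounded price on all large trees of bounded degree.

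Section 2 defines the price and relates it to the spectrum. Section 3 treats the most favorable planar and minor-free graphs, and Section 4 gives the classification. The proofs are collected in Section 5.

## 2 Methodology

All graphs on which we test are simple, unweighted and connected, with $n\ge3$ nodes. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L$, with orthonormal eigenvectors $w_1,\dots,w_n$, and put $\lambda_{n+1}=\infty$.

Fix $\alpha,\beta_0\in(0,1)$ with $\delta:=1-\alpha-\beta_0>0$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $\alpha$ and $\beta_0$. For a test $\varphi$ with Type II error $\beta(\varphi;\mu)$, write
$$
r^2(\varphi;\eta^2)=\inf\{x>0:\ \beta(\varphi;\mu)\le\beta_0\text{ for all }\mu\in\Theta_G(\eta^2)\text{ with }\|\mu\|^2\ge x\}.
$$
The detection boundary for known $\eta$ and the *price of adaptation* are
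$$
r_G^2(\eta^2)=\inf_\varphi r^2(\varphi;\eta^2),\qquad
\Pi(G)=\inf_\varphi\ \sup_{\eta\ge0}\ \frac{r^2(\varphi;\eta^2)}{r_G^2(\eta^2)}.
$$
Both infima run over all $\alpha$-level tests, which may be randomized and may depend on $G$. Clearly $\Pi(G)\ge1$.

We first record three facts in the form that we need. They are essentially due to Spokoiny (1996), Baraud (2002), and Baraud, Huet and Laurent (2003). Call a set of positive integers *lacunary* if each element is at least twice the preceding one.

**Proposition 1.**

(a) *For every nonempty $K\subset\{1,\dots,n\}$ there is a test $\varphi_K$ of level $\alpha/3$ such that, for all $\eta$,*
$$
r^2(\varphi_K;\eta^2)\le C\min_{k\in K}\Big\{\sqrt{k\log(1+|K|)}+\eta^2/\lambda_{k+1}\Big\}.
$$

(b) *Let $k_1<\dots<k_J\le n$ be lacunary, and let $0<y_j\le\delta\sqrt{k_j\log(1+J)}$. Every $\alpha$-level test $\varphi$ satisfies $r^2(\varphi;y_j\lambda_{k_j})\ge y_j$ for some $j$.*

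(c) *We have $r_G^2(\eta^2)\asymp\psi(\eta^2):=\min_{1\le k\le n}\{\sqrt k+\eta^2/\lambda_{k+1}\}$.*

The test $\varphi_K$ combines the $\chi^2$-tests based on the first $k$ eigenvectors, for $k\in K$. The price therefore depends on how many truncation levels are really needed. For an integer $Q\ge2$ and $A>0$, call $k$ a *$(Q,A)$-gap* if $2\le k\le n/Q$ and $\lambda_{Qk}\ge A\lambda_k$.

**Proposition 2.**

(a) *If $G$ has a lacunary set of $J$ indices that are $(Q,A)$-gaps, then*
$$
\Pi(G)\ge c\min\Big\{A,\ \sqrt{\log(1+J)/Q}\Big\}.
$$

(b) *Let $B\ge1$ and $K\subset\{1,\dots,n\}$. Suppose that for every $1\le k\le n$, some $k'\in K$ satisfies $k'\le Bk$ and $\lambda_{k'+1}\ge\lambda_{k+1}/B$. Then $\Pi(G)\le CB\sqrt{\log(1+|K|)}$.*

Taking $K$ to consist of $n$ and the powers of two below it, we get, for every graph,
$$
\Pi(G)\le C(\log\log n)^{1/2}.\tag{1}
$$

## 3 Best-Case Analysis

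Write $\ell(x)=\log\log(e^e+x)$. Our first result says that a one-sided polynomial bound on the eigenvalues already forces a price. No regularity of the spectrum is assumed.

**Theorem 1.** *Let $0<\gamma\le2$ and $\Gamma\ge3$. If $\lambda_k\le\Gamma(k/n)^\gamma$ for all $1\le k\le n$, then*
$$
\Pi(G)\ge c\,\{\ell(\log n/\log\Gamma)\}^{1/2},
$$
*where $c$ depends only on $\gamma$, $\alpha$ and $\beta_0$.*

To see where the triple logarithm comes from, let $\Gamma$ be fixed. Connectivity gives $\lambda_k\ge(k/n)^2$ for $k\ge2$. The eigenvalues are thus confined between two powers of $k/n$, and must change substantially whenever $\log(n/k)$ is multiplied by a large constant. There are about $\log\log n$ such ranges of $k$. If the change is abrupt in every range, each range needs a test of its own, and $J$ tests cost $\sqrt{\log J}$. If it is gradual in one long range, that range alone is even more costly.

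The next result shows that a tree can have essentially just one abrupt change in each range.

**Theorem 2.** *For all integers $3\le\Delta\le n$, there is a tree $T$ with $n$ nodes and degrees at most $\Delta$ such that*
$$
\Pi(T)\le C\,\{\ell(\log n/\log\Delta)\}^{1/2}.
$$

The tree alternates complete binary trees with long paths, at sizes that grow doubly exponentially. Stretched trees and combs are familiar sources of scale-dependent spectral behavior; see, e.g., Telcs (2008) and Atkin, Giasemidis and Wheater (2011). The difficulty here is that long paths contribute eigenvalues at every scale, and these must be kept too few to matter.

Recall that a *minor* of a graph is obtained by deleting nodes and edges and contracting edges. A class of graphs is *minor-closed* if it contains all minors of its members, and *proper* if it omits some graph. Forests, planar graphs and graphs of bounded genus are examples. Write $\mathcal F_{n,\Delta}$ for the connected members of $\mathcal F$ with $n$ nodes and degrees at most $\Delta$.

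Kelner, Lee, Price and Teng (2011, Theorem 1.2) proved that for every proper minor-closed $\mathcal F$ there is a constant $c_{\mathcal F}$ such that $\lambda_k\le c_{\mathcal F}\Delta k/n$ for all $G\in\mathcal F_{n,\Delta}$ and all $k\le n$. Theorem 1 thus applies with $\gamma=1$ and $\Gamma=\max\{1,c_{\mathcal F}\}\Delta$. With Theorem 2, it gives the following.

**Corollary 1.** *Let $\mathcal F$ be a proper minor-closed class containing all trees. Uniformly over $3\le\Delta\le n$,*
$$
\min_{G\in\mathcal F_{n,\Delta}}\Pi(G)\asymp\{\ell(\log n/\log\Delta)\}^{1/2},
$$
*with constants that may also depend on $\mathcal F$.*

This explains the star example of Wang and Yuan. A sequence of planar graphs can have bounded price only if its maximum degree is at least $n^\epsilon$ for some $\epsilon>0$. Conversely, for every $\epsilon>0$ some sequence of trees with degrees at most $n^\epsilon$ has bounded price.

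## 4 General Performance Bounds

We now fix the degree bound and turn to the remaining classes and to the largest price.

**Graphs of Bounded Pathwidth.** A graph has *pathwidth* at most $w$ if its nodes can be assigned compact intervals so that adjacent nodes have intersecting intervals and no point lies in more than $w+1$ intervals. On such graphs a triple logarithm is no longer possible.

**Theorem 3.** *If $G$ has pathwidth at most $w$ and degrees at most $\Delta$, then $\Pi(G)\ge c(\log\log n)^{2/5}$, where $c$ may also depend on $w$ and $\Delta$.*

**Combs.** A *comb* is a tree obtained from a path, its spine, by attaching at most one pendant path, or tooth, to each node. Combs have degrees at most three and pathwidth at most two. They already show that (1) cannot be improved.

**Theorem 4.** *For every $n\ge3$ there is a comb $T$ with $n$ nodes such that $\Pi(T)\ge c(\log\log n)^{1/2}$.*

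**Graphs without Large Combs.** Once a single comb is excluded, every graph of bounded degree has the same order of price as the cycle.

**Theorem 5.** *Fix a comb $F$. If $G$ has degrees at most $\Delta$ and does not have $F$ as a minor, then $\Pi(G)\asymp(\log\log n)^{2/5}$, with constants that may also depend on $F$ and $\Delta$.*

These results combine into the classification. The assumption on paths below loses nothing, since otherwise $\mathcal F_{n,\Delta}$ is empty for large $n$.

**Theorem 6.** *Let $\mathcal F$ be a minor-closed class containing all paths, and fix $\Delta\ge3$. As $n\to\infty$, the smallest and largest values of $\Pi$ on $\mathcal F_{n,\Delta}$ have the following orders, with constants that may also depend on $\mathcal F$ and $\Delta$.*

| The class $\mathcal F$ | Smallest price | Largest price |
|---|---|---|
| omits some comb | $(\log\log n)^{2/5}$ | $(\log\log n)^{2/5}$ |
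| contains all combs, omits some tree | $(\log\log n)^{2/5}$ | $(\log\log n)^{1/2}$ |
| contains all trees, omits some graph | $(\log\log\log n)^{1/2}$ | $(\log\log n)^{1/2}$ |
| contains all graphs | $1$ | $(\log\log n)^{1/2}$ |

The lower bounds hold for every test. The upper bounds are attained by combinations of the tests $\varphi_K$; we do not claim that the statistic of Wang and Yuan attains them.

## 5 Proofs

Because $\Pi\ge1$ and (1) holds, we may assume in proving the theorems that $n$ is large. We call $f^\top Lf$ the *energy* of $f$, and use the Courant–Fischer theorem without further mention.

**Proof of Proposition 1.** (a) Write $K=\{k_1<k_2<\cdots\}$, $S_k=\sum_{i\le k}(w_i^\top X)^2$ and $x_j=\log(6j^2/\alpha)$. Reject if, for some $j$,
$$
S_{k_j}>k_j+2\sqrt{k_jx_j}+2x_j.
$$
By Laurent and Massart (2000), $\mathbb P\{\chi^2_k>k+2\sqrt{kx}+2x\}\le e^{-x}$, so the level is at most $\alpha/3$.

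Since $x_j\le Cj\le Ck_j$ and $x_j\le C\log(1+|K|)$, the threshold exceeds $k_j$ by at most $C\sqrt{k_j\log(1+|K|)}$. For $\mu\in\Theta_G(\eta^2)$, the statistic $S_k$ has mean $k+\nu$ and variance $2k+4\nu$, where $\nu\ge\|\mu\|^2-\eta^2/\lambda_{k+1}$. Chebyshev's inequality gives the claim.

(b) The sets $B_j=\{i:k_j/2<i\le k_j\}$ are disjoint and have sizes $b_j\ge k_j/2$. Consider
$$
\mu=\sqrt{y_j/b_j}\sum_{i\in B_j}\pm w_i
$$
with independent uniform signs. Each such effect lies in $\Theta_G(y_j\lambda_{k_j})$ and has $\|\mu\|^2=y_j$. Let $Z_j$ be the likelihood ratio of this mixture. Under $H_0$, the $Z_j$ are independent with mean one, and
$$
\mathbb E_0Z_j^2=\cosh(y_j/b_j)^{b_j}\le e^{y_j^2/k_j}\le(1+J)^{\delta^2}\le1+\delta^2J.
$$
Hence $J^{-1}\sum_jZ_j$ has variance at most $\delta^2$. The power of $\varphi$, averaged over $j$ and the signs, is at most $\alpha+\delta/2<1-\beta_0$. One of these effects therefore has Type II error above $\beta_0$.

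(c) The upper bound is (a) with $|K|=1$. For the lower bound, let $k$ be the smallest index with $\eta^2/\lambda_{k+1}\le\sqrt k$. Then $\psi(\eta^2)\le2\sqrt k$ and $\eta^2\ge\lambda_k\sqrt k/2$. Apply (b) with $J=1$ and $y_1=\delta\sqrt k/2$, noting that $r^2(\varphi;\cdot)$ is nondecreasing. ∎

**Proof of Proposition 2.** For (a), apply Proposition 1(b) to the gaps $k_j$, with $y_j=\delta\sqrt{k_j\log(1+J)}$. The claim follows from Proposition 1(c) and
$$
\psi(y_j\lambda_{k_j})\le\sqrt{Qk_j}+y_j/A.
$$
For (b), let $k$ attain the minimum defining $\psi(\eta^2)$, and use the corresponding $k'$ in Proposition 1(a). ∎

Our lower bounds on eigenvalues all come from the next lemma. Part (a) is a standard Hardy inequality on trees, and part (c) is a discrete form of a bound of Friedlander (2005). We count every node among its own descendants.

**Lemma 1.** (a) *Let $T$ be a spanning tree of $G$, and let $S$ be a nonempty set of nodes. Root each component $U$ of $T-S$ at a node adjacent in $T$ to $S$. Let $n_u$ be the number of descendants of $u$ in $U$, and put*
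$$
H(U)=\max_{v\in U}\sum_{u\preceq v}n_u,
$$
*the sum being over the path from the root to $v$. If $H(U)\le H$ for all $U$, then $\lambda_{|S|+1}\ge1/H$. Moreover, $H(U)\le|U|(1+\operatorname{diam}U)\le|U|^2$.*

(b) *For any integer $s\ge2$, one can delete at most $m/s$ nodes from a tree with $m$ nodes so that every remaining component has fewer than $s$ nodes.*

(c) *Every connected graph satisfies $\lambda_k\ge(k/n)^2$ for $2\le k\le n$.*

*Proof.* (a) Let $f$ vanish on $S$. Let $\nabla_u$ be $f(u)$ minus the value of $f$ at the parent of $u$, where the parent of a root is one of its $T$-neighbors in $S$. By the Cauchy–Schwarz inequality,
$$
f(v)^2=\Big(\sum_{u\preceq v}\nabla_u\Big)^2\le H\sum_{u\preceq v}\nabla_u^2/n_u.
$$
Summing over $v$ gives $\|f\|^2\le H\sum_u\nabla_u^2\le Hf^\top Lf$ on a subspace of codimension $|S|$. The bounds on $H(U)$ are immediate.

(b) Root the tree. While at least $s$ nodes remain, delete a deepest node that has at least $s$ remaining descendants, and set its other descendants aside. Each step uses up at least $s$ nodes and creates only components with fewer than $s$ nodes.

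(c) Apply (b) to a spanning tree with $s=\lfloor n/k\rfloor+1\le n$. The deleted set satisfies $1\le|S|<k$, and the components have at most $n/k$ nodes. Now use (a). ∎

**Proof of Theorem 1.** Put $D=\log n/\log\Gamma$ and $g=\log_2\Gamma$. Since $\Pi\ge1$, we may assume that $D$ exceeds a constant depending on $\gamma$. Let $N=\lfloor\log_2n\rfloor$, and for $0\le i<N$ set
$$
k_i=2^{N-i},\qquad u_i=-\log_2\lambda_{k_i}.
$$
The sequence $u_i$ is nondecreasing. By the assumption and Lemma 1(c),
$$
\gamma i-g\le u_i\le2i+2.
$$
With $M=\lceil6/\gamma\rceil$, it follows that
$$
u_{Mp}-u_p\ge p\qquad\text{for all integers }p\ge g\text{ with }Mp<N.\tag{2}
$$

Let $J=\lfloor\frac13\log_MD\rfloor$ and $p_s=M^s\lceil g\sqrt D\rceil$ for $0\le s\le J$. Then $p_J\le2gD^{5/6}<N$. Call the $J$ intervals $[p_s,p_{s+1})$ *windows*, and put $a=\lceil\log_2\log J\rceil$. We distinguish two cases.

*Abrupt change in every window.* Suppose that each window contains an $i$ with $u_{i+1}-u_i\ge a$. The corresponding indices $k_{i+1}$ form a lacunary set of $J$ gaps of type $(2,2^a)$. As $2^a\ge\log J$, Proposition 2(a) gives $\Pi(G)\ge c\sqrt{\log J}$.

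*Gradual change in some window.* Otherwise, $u_{i+1}-u_i<a$ throughout some window $[p,Mp)$, where $p\ge\sqrt D$. Divide its steps into consecutive blocks of $q=4Ma$ steps and a remainder of fewer than $q$ steps.

Over the remainder, $u$ increases by at most $qa\le p/4$. The blocks over which it increases by less than $a$ contribute at most $(Mp/q)a=p/4$ in total. No block contributes more than $qa$. By (2), at least $p/(2qa)\ge D^{1/3}$ blocks therefore have an increase of at least $a$.

If such a block runs from $i$ to $i+q$, then $k_{i+q}$ is a $(2^q,2^a)$-gap. Since $2^q\le(2\log J)^{4M}$ and $\log D^{1/3}\ge J$, Proposition 2(a) yields
$$
\Pi(G)\ge c\min\Big\{\log J,\ \sqrt{J/(2\log J)^{4M}}\Big\}\ge c\sqrt{\log J}.
$$

In both cases the theorem follows, because $\log J\asymp\ell(D)$. ∎

**Proof of Theorem 2.** *Construction.* Let $d=\min\{\Delta-1,\lfloor\sqrt{n/6}\rfloor\}$, so that $d\ge2$ and $\log d\asymp\log\Delta$. We define rooted trees $T_j$. Each contains $b_j$ copies of $T_{j-1}$, and each copy hangs from a path of $R_j$ edges. Write $M_j=b_1\cdots b_j$ for the number of leaves of $T_j$, with $M_0=1$.

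- $T_0$ is a single node.
- For $j=1,2$, join a new root to the roots of $d$ copies of $T_{j-1}$. Thus $b_j=d$ and $R_j=1$.
- For $j\ge3$, as long as $M_{j-1}\le n/12$, let $b_j\ge2$ be the largest power of two not exceeding $\min\{2M_{j-1}^{1/4},\,n/(6M_{j-1})\}$. Take a complete binary tree with $b_j$ leaves. Join each leaf to the root of its own copy of $T_{j-1}$ by a path of $R_j=b_j$ edges.

The process ends at an index $J\ge2$ with $n/12<M_J\le n/6$. For $3\le j<J$ we have $2b_j\le n/(6M_{j-1})$, so maximality gives $b_j>M_{j-1}^{1/4}$. Hence $M_j>M_{j-1}^{5/4}$ for these $j$, and
$$
J\le C+C\log(\log n/\log\Delta).\tag{3}
$$

Let $m_j=|T_j|$. For $j\ge3$, at most $2b_j^2$ nodes of $T_j$ lie outside its copies of $T_{j-1}$. As $M_i\ge2^i$,
$$
\frac{m_j}{M_j}\le2+\sum_{i=3}^j\frac{2b_i}{M_{i-1}}\le2+4\sum_{i=3}^jM_{i-1}^{-3/4}\le6.
$$
Thus $0\le n-m_J<11M_J$. Extend each leaf of $T_J$ by a path of at most 11 nodes so that the resulting tree $T$ has exactly $n$ nodes. Its degrees are at most $\Delta$. We regard the added nodes as part of every copy of a $T_j$ that contains the extended leaf. The extension multiplies the number of descendants of any node by at most 12.

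Let $k_j=M_J/M_j$ be the number of copies of $T_j$, and let $t_j=R_jM_{j-1}$. Explicitly, $t_1=1$, $t_2=d$, and $t_j=M_j$ for $j\ge3$. We claim that for each $1\le j\le J$ there is an index $1\le k_j'\le12k_j$ such that
$$
\lambda_{k_{j-1}}\le1/t_j,\qquad\lambda_{k_j'+1}\ge c/t_j.\tag{4}
$$

*Upper bound in (4).* For each copy of $T_{j-1}$, take the function that equals one on the copy, decreases linearly to zero along the $R_j$ edges above it, and vanishes elsewhere. It has energy $1/R_j$ and squared norm at least $M_{j-1}$. These $k_{j-1}$ functions have disjoint supports, and no two of them vary along the same edge. This gives the first inequality.

*Lower bound in (4).* Let $W_j$ be the set of nodes outside all copies of $T_j$. It is a subtree, or is empty. For $j\ge2$,
$$
|W_j|\le\sum_{i>j}2b_i^2k_i\le4M_J\sum_{i>j}M_{i-1}^{-3/4}\le10k_jM_j^{1/4}.\tag{5}
$$

For $j=1$, take $S=W_0$. It has $k_1+k_2+|W_2|\le12k_1$ nodes, and the components of $T-S$ have at most 12 nodes. Lemma 1(a) gives the claim.

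Now let $j\ge2$. By (5) and Lemma 1(b), deleting at most $10k_j$ nodes splits $W_j$ into components with at most $M_j^{1/4}$ nodes. Let $S$ consist of these deleted nodes and the roots of the copies of $T_j$, so that $|S|\le11k_j$. A component $U\subset W_j$ of $T-S$ has $H(U)\le M_j^{1/2}\le t_j$.

Every other component lies below the root of a copy of $T_j$. Let $h_j$ be the largest sum of descendant counts along a downward path in such a copy, its root excluded. Clearly $h_2\le Cd$. For $j\ge3$, count descendants before the extension of the leaves. A node at depth $i$ in the binary tree has at most $2^{-i}m_j$ of them. Each of the $b_j$ nodes that follow the binary tree, ending with the root of a copy of $T_{j-1}$, has at most $m_j/b_j$. Therefore
$$
h_j\le h_{j-1}+12\cdot2m_j\le h_{j-1}+144M_j.
$$
It follows that $h_j\le Ct_j$ for all $j\ge2$. Lemma 1(a) now proves (4), with $k_j'=|S|$.

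*Conclusion.* Take $K=\{n,k_1',\dots,k_J'\}$ in Proposition 2(b). If $k\ge k_0=M_J$, choose $k'=n\le12k$. Otherwise $k_j\le k<k_{j-1}$ for some $j$, since $k_J=1$. Then $k_j'\le12k$, and (4) gives $\lambda_{k_j'+1}\ge c\lambda_{k+1}$. Hence $\Pi(T)\le C\sqrt{\log(2+J)}$, and (3) completes the proof. ∎

**Proof of Theorem 3.** We shall find a long range of indices on which Lemma 1(c) is nearly an equality. Constants may depend on $w$ and $\Delta$.

*Peeling off shortest paths.* We use a standard decomposition of graphs of bounded pathwidth. Let $G_0=G$. In each component of $G_j$, take a shortest path from a node whose interval extends furthest to the left to one whose interval extends furthest to the right. Delete the nodes of these paths to obtain $G_{j+1}$. The intervals along each path cover all intervals of its component. Every point that is still covered therefore loses an interval, and $G_{w+1}$ is empty.

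Put $s_0=1$ and $s_j=n-|G_j|$ for $j\ge1$. Let $x_j=\log(n/s_j)$ and $M=(\log n)^{1/(2w+2)}$. Since $x_0=\log n$ and $x_{w+1}=0$, there is a $0\le j\le w$ with
$$
x_j\ge M^{-j}\log n,\qquad x_{j+1}<M^{-j-1}\log n.
$$
Write $x=x_j$, $s=s_j=ne^{-x}$ and $\Lambda=e^{x/M}$. Then $x\ge M^2$, so $\Lambda\ge e^{\sqrt x}$. For large $n$, the total number $m$ of nodes on the paths chosen in $G_j$ satisfies
$$
m\ge s_{j+1}-s\ge n/(2\Lambda).
$$

*An eigenvalue bound.* We claim that
$$
(k/n)^2\le\lambda_k\le\Lambda^3(k/n)^2\qquad\text{for }\Delta s\le k\le ne^{-x/2}.\tag{6}
$$
Only the upper bound needs proof. For large $n$ we have $m\ge12k$, so
$$
\rho:=\lfloor m/(12k)\rfloor\ge n/(48\Lambda k).
$$
Select every $(2\rho+1)$th node of each chosen path, starting with its first node. The paths are shortest paths in distinct components of $G_j$. The balls of radius $\rho$ in $G_j$ around the selected nodes are therefore disjoint. There are at least $m/(3\rho)\ge4k$ of them, and at least $2k$ have no more than $n/(2k)\le e^x$ nodes.

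On each such ball we use an exponential test function, as in Brooks (1981). Let $r(v)$ be the distance in $G_j$ to the center. Put $g(v)=e^{-xr(v)/\rho}$ and $f(v)=g(v)-e^{-x}$ on the ball, and let both vanish elsewhere. Since $\|g\|\ge1$,
$$
\|f\|\ge\|g\|-e^{-x/2}\ge\|g\|/2.
$$
The function $f$ vanishes at distance $\rho$. Along an edge of $G_j$, it changes by at most $x/\rho$ times the value of $g$ at the endpoint nearer the center. Its energy in $G_j$ is thus at most $4\Delta(x/\rho)^2\|f\|^2$.

The supports of these $2k$ functions are disjoint and nonadjacent, so the same bound holds on their span. The members of the span that vanish at all neighbors of $V\setminus V(G_j)$ form a subspace of dimension at least $2k-\Delta s\ge k$. On this subspace the energies in $G$ and $G_j$ agree. Hence
$$
\lambda_k\le4\Delta(x/\rho)^2\le Cx^2\Lambda^2(k/n)^2,
$$
which implies (6) for large $n$.

*Counting gaps.* Let $Q=\lceil(\log\log n)^{1/5}\rceil$, and put $k_i=\Delta sQ^i$ for $0\le i\le\lfloor x/(3\log Q)\rfloor$. These indices lie in the range of (6), so
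$$
z_i:=\log(\lambda_{k_i}n^2/k_i^2)\in[0,3x/M].
$$
Among any $\lceil3x/M\rceil$ consecutive steps, at least one must have $z_{i+1}\ge z_i-1$. For such a step, $k_i$ is a $(Q,Q^2/e)$-gap. We obtain a lacunary set of $J\ge cM/\log Q$ gaps, and $\log J\ge c\log\log n$. By Proposition 2(a),
$$
\Pi(G)\ge c\min\Big\{Q^2,\ \sqrt{(\log\log n)/Q}\Big\}\ge c(\log\log n)^{2/5}.\qquad∎
$$

**Proof of Theorem 4.** Set
$$
J=\lfloor\sqrt{\log n}\rfloor,\qquad B=\lceil\log n\rceil,\qquad m=\lfloor(n/2^{J+1})^{1/2}\rfloor.
$$
For large $n$ we have $B\ge4$ and $B^{2J}\le m$. The spine consists of $2^J$ segments of $m$ nodes each. Segment $i$ is joined to segment $i+1$ by a *link*, a path of $mB^{\nu(i)+1}$ edges, where $2^{\nu(i)}$ is the largest power of two dividing $i$.

The links have at most $2^JmB^J\le n/2$ interior nodes, and $[n/2,n]\subset[2^Jm^2,\,3\cdot2^Jm^2]$. We can therefore attach a tooth to every node of every segment so that the comb has exactly $n$ nodes and each tooth, together with its base, has between $m$ and $3m$ nodes.

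Fix $0\le j<J$, and put $k=2^{J-j}$ and $t=2^jm^3B^j$. The $k-1$ links with $\nu(i)\ge j$, which we call long, separate the comb into $k$ clusters of $2^j$ segments. The spine of a cluster has at most
$$
2^jm+\sum_{\nu=0}^{j-1}2^{j-1-\nu}mB^{\nu+1}\le3mB^j
$$
nodes. Each cluster thus has diameter at most $9mB^j$, and has between $2^jm^2$ and $6\cdot2^jm^2$ nodes.

Consider a function with constant values $a_1,\dots,a_k$ on the clusters that is linear on the long links. Its energy is at most $4\sum a_i^2/(mB^{j+1})$, and its squared norm is at least $2^jm^2\sum a_i^2$. Hence $\lambda_k\le4/(Bt)$.

Next, let $S$ consist of the $2(k-1)$ endpoints of the long links. A component $U$ of $T-S$ inside a cluster has $H(U)\le60t$. A component inside a long link has $H(U)\le m^2B^{2J}\le t$. Lemma 1(a) gives $\lambda_{2k}\ge1/(60t)$.

Thus $2,4,\dots,2^J$ are all $(2,B/240)$-gaps. Proposition 2(a) gives $\Pi(T)\ge c\sqrt{\log J}\ge c'(\log\log n)^{1/2}$. ∎

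**Proof of Theorem 5.** Bienstock, Robertson, Seymour and Thomas (1991) proved that a graph not having a given forest $F$ as a minor has pathwidth at most $|V(F)|-2$. The lower bound therefore follows from Theorem 3. For the upper bound, we first show that
$$
\lambda_k\asymp(k/n)^2,\qquad2\le k\le n.\tag{7}
$$

Choose $h$ so that $F$ is a subgraph of the comb $F_h$ that has $h$ spine nodes, each carrying a tooth of $h$ further nodes. Take a breadth-first spanning tree of $G$. Let $T'$ be its subtree of nodes that have a descendant at distance $h$. For large $n$ it contains the root. Every node is then within distance $h$ of $T'$, so $|T'|\ge n/\Delta^{h+1}$.

A downward path in $T'$ has fewer than $h$ nodes with two or more children in $T'$. Indeed, each such node supplies a tooth off the path, and $h$ of them would give an $F_h$ minor. Hence $T'$ has at most $\Delta^h$ leaves. Some downward path from the root, which is a shortest path in $G$, thus has $m\ge n/\Delta^{2h+1}$ nodes.

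If $k>m/12$, then $\lambda_k\le2\Delta\le C(k/n)^2$. Otherwise let $\rho=\lfloor m/(12k)\rfloor\ge cn/k$. As in the proof of Theorem 3, there are $2k$ disjoint balls of radius $\rho$ centered on the path, each with at most $n/(2k)$ nodes. The function $(\rho-r(v))_+$, where $r(v)$ is the distance to the center, has energy at most $\Delta n/(2k)$. Its values on the path alone give it squared norm at least $\rho^3/3$. The supports are disjoint and nonadjacent, so $\lambda_k\le C(k/n)^2$. With Lemma 1(c), this proves (7).

Now let $K$ be the set of powers of two up to $n$. Let $\varphi$ reject when any of $\varphi_{\{1\}}$, $\varphi_{\{n\}}$ and $\varphi_K$ does, so that it has level $\alpha$. Put $Q=(\log\log n)^{1/5}$, and let $k$ attain the minimum defining $\psi=\psi(\eta^2)$.

If $k=n$, the test $\varphi_{\{n\}}$ gives $r^2(\varphi;\eta^2)\le C\psi$. If $k<n$, then $\psi\asymp\sqrt k+\eta^2n^2/k^2$ by (7). For $k\le Q$, the test $\varphi_{\{1\}}$ gives
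$$
r^2(\varphi;\eta^2)\le C(1+\eta^2n^2)\le CQ^2\psi.
$$
For $Q<k<n$, use $\varphi_K$ at the largest power of two not exceeding $k/Q$. This gives
$$
r^2(\varphi;\eta^2)\le C\Big(\sqrt{(k/Q)Q^5}+Q^2\eta^2n^2/k^2\Big)\le CQ^2\psi.
$$
Hence $\Pi(G)\le CQ^2$. ∎

**Proof of Theorem 6.** The first row is Theorem 5. In the other rows, the largest price is given by Theorem 4 and (1). It remains to find the smallest price in those rows.

In the second row, $\mathcal F$ has bounded pathwidth by the theorem of Bienstock et al. quoted above, so Theorem 3 gives the lower bound. The path attains it, by Theorem 5 with $F$ the star with three leaves.

The third row follows from Corollary 1.

For the last row, there are connected graphs of every large size with degrees at most three and $\lambda_2\ge c$. For even $n$, take a cubic expander (Bollobás, 1988) and apply Cheeger's inequality; for odd $n$, first subdivide one edge of such a graph. Since $\lambda_n\le6$, Proposition 2(b) with $K=\{1,n\}$ gives $\Pi\le C$. ∎
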